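# Recurrent Graph Neural Networks on Weight Sets of Positive Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressiveness theorems for recurrent GNNs ask whether *some* weights compute a query. We ask which queries are computed by a set of weights of *positive measure*, with zero entries held at zero.

We first consider monotone nets with max aggregation, ReLU or clipped registers, and a Boolean readout of the registers that are positive in the limit. The answer is exactly $\mathbf B\Sigma_1^\Diamond$, the Boolean closure of the existential least-fixed-point fragment of the modal $\mu$-calculus. With sum aggregation it is the graded version of this fragment. The embeddings may take infinitely many values and may diverge. It follows that almost every monotone net computes either a query of the fragment or an undecidable query. For monotone nets with one output register and no zero bias, we give a sound compiler from real weights to formulas that halts on almost every net whose query is decidable.

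Negative weights change the answer. Converging max nets with finitely many limit embeddings compute, on sets of positive measure, exactly the bisimulation-invariant limit-computable queries. The nets we build for this are sparse, have no biases, and converge asymptotically.

## 1 Introduction

A depth-bounded graph neural network (GNN) with non-negative weights can be translated into an equivalent finite set of rules (Tena Cucala et al. 2022, 2023). Recurrence destroys this property. A monotone net that iterates to a limit can accumulate a real number along a path, and two registers suffice for uncountably many different queries.

Bonet (2026) recovers a two-way translation for *Ratchet* nets, which compute exactly the fragment $\mathbf B\Sigma_1^\Diamond$ of the modal $\mu$-calculus. A Ratchet net must have a finite *vocabulary*, that is, finitely many limit embeddings. The criterion offered for this requires integer weights and clipped activations. Which weights qualify, and how to handle trained nets, are left open.

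Trained weights are not integers, and their vocabulary may well be infinite. On the other hand, a procedure whose output has a density cannot find a query that is computed only on a null set of weights. We therefore say that a class of nets *attains* a query if it computes the query on a set of weights of positive measure. We prove the following.

- **An exact characterization without a finite vocabulary.** Monotone nets with max aggregation and a Boolean readout of the positive registers attain exactly $\mathbf B\Sigma_1^\Diamond$. With sums they attain its graded version (Theorems 9 and 10). The upper bound allows real weights, ReLU registers and divergence. The converse uses clipped registers.
- **A dichotomy for almost all weights.** Almost every monotone net computes a query of this fragment or an undecidable query (Corollary 11).
- **A compiler that is complete up to a null set.** For monotone nets with one output register and no zero bias, an algorithm reads approximations of the weights and returns a formula that is correct on all graphs. It halts on almost every such net whose query is decidable (Theorem 13).
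- **An exact characterization for negative weights.** Converging max nets with finite vocabulary attain exactly the bisimulation-invariant limit-computable queries (Theorem 15). Every $\mu$-calculus query is attained by such nets that are also regular in Bonet's sense (Corollary 16). Both constructions use sparse, bias-free nets and asymptotic convergence.

The first three results give a new reason why $\mathbf B\Sigma_1^\Diamond$ is the right logic for monotone nets: passing to any richer countable formalism explains only a null set of additional nets. The last shows that a finite vocabulary, even together with regularity, does not prevent the nesting of fixed points.

The main proof compares a net with slightly rescaled copies of itself. Rescaling dominates not only small errors in a register, but also a small change of its *exponent*. If the rescaled copies compute the same query, then trees built in $n$ steps fall into polylogarithmically many Myhill–Nerode classes. An infinite index would require more than $n$.

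**Roadmap.** Sections 2 and 3 set up the model and the counting argument. Section 4 proves the equivalence, Section 5 gives the compiler, and Section 6 treats negative weights. Related work and conclusions follow. Full proofs are in the appendix.

## 2 Recurrent GNNs and Their Weight Spaces

Graphs $x$ are finite and directed. Each vertex $u$ has an atomic type $\mathsf{atp}(u)$ from a fixed finite set, and $N(u)$ is its set of successors. A *query* maps pointed graphs $(x,u)$ to $\{0,1\}$.

An *architecture* has $W$ registers. Each register has an activation, either $\mathrm{ReLU}$ or $\mathrm{clip}(y)=\min(1,\max(0,y))$, and an aggregator, either max or sum. We write $\rho$ and $\oplus$ for the resulting maps on vectors, with $\oplus\emptyset=0$. A *max net* uses only max.

A *parameter* $\theta$ gives, for each type $\alpha$, an initial embedding $e_\alpha$, matrices $A_\alpha,B_\alpha$ and a bias $C_\alpha$. Put
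$$\mathrm{Net}(\alpha,z,m)=\rho(A_\alpha z+B_\alpha m+C_\alpha).$$
The run at a vertex $u$ of type $\alpha$ is
$$u^{(0)}=e_\alpha,\qquad u^{(\ell+1)}=\mathrm{Net}\Big(\alpha,\ u^{(\ell)},\ \bigoplus_{v\in N(u)}v^{(\ell)}\Big),$$
and $u^*$ denotes its limit. A net is *converging* if $u^*$ exists in $\mathbb R^W$ for all pointed graphs. Its *vocabulary* is the set of these limits.

The *support* $\operatorname{supp}z$ is the set of registers where $z$ is positive. A *readout* is a Boolean function $h$ on sets of registers, and the net computes the query $h(\operatorname{supp}u^*)$. The net *has an output register* if $h$ just tests whether one designated register is positive. Other thresholds can be expressed through biases.

A *cell* is the set of all parameters with a prescribed sign ($+$, $-$ or $0$) for each entry. It carries Lebesgue measure on the non-zero entries. Cells cover dense nets, as well as nets that have been pruned or whose negative weights have been clamped to zero.

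**Definition 1 (Attainable queries).** A class of nets *attains* a query $q$ if, for some architecture, readout and cell, the parameters in the class that compute $q$ have positive measure.

**Definition 2 (Monotone nets).** A parameter is *non-negative* if $e_\alpha,A_\alpha,B_\alpha\ge0$ for all $\alpha$. Its biases are arbitrary. It is *monotone* if moreover $e_\alpha\le\mathrm{Net}(\alpha,e_\alpha,0)$ for all $\alpha$.

The last condition is Bonet's, and it always holds for $e_\alpha=0$. It makes the run non-decreasing. For monotone nets we take $u^*$ in $[0,\infty]^W$, with $0\cdot\infty=0$, so every monotone net computes a query.

For $\lambda>0$, the *rescaling* $\theta^\lambda$ multiplies the positive entries of $\theta$ by $\lambda$ and divides the negative entries by $\lambda$. It stays in the cell of $\theta$, and every non-zero entry increases with $\lambda$.

## 3 Trees and Their Embeddings

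For non-negative $\theta$, the *table* $F_\alpha(m)$ is the least $z\in[0,\infty]^W$ with $z\ge\rho(e_\alpha)$ and $z\ge\mathrm{Net}(\alpha,z,m)$. It is the limit, and a fixed point, of the iteration
$$z_0=\rho(e_\alpha),\qquad z_{k+1}=\max\big(z_0,\mathrm{Net}(\alpha,z_k,m)\big).\tag{1}$$
Hence it is non-decreasing in $m$ and $\theta$, and it commutes with increasing limits in $m$.

We describe finite forests by *terms* $t::=0\mid t+t\mid\alpha(t)$. These stand for the empty forest, disjoint union, and the addition of a root of type $\alpha$. The term $0$ has *depth* zero, and each operation adds one to the largest depth of its arguments. A term is a *tree* if its forest has exactly one component. A *context* $c$ is a term with one hole. Terms are evaluated by
$$\mathrm{val}_\theta(0)=0,\qquad \mathrm{val}_\theta(s+t)=\mathrm{val}_\theta(s)\oplus\mathrm{val}_\theta(t),\qquad \mathrm{val}_\theta(\alpha(t))=F_\alpha(\mathrm{val}_\theta(t)).$$
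Let $L(\theta)$ be the set of trees $t$ with $h(\operatorname{supp}\mathrm{val}_\theta(t))=1$.

Write $t\preceq(x,u)$ if some map from the tree $t$ to $x$ preserves types and edges and sends the root to $u$. If the architecture uses sums, the map must also be injective on the children of each vertex. Let $t_\ell(x,u)$ be the unfolding of $(x,u)$ cut at height $\ell$.

**Lemma 3 (Trees suffice).** Let $\theta$ be monotone.

1. For a tree $t$, the limit embedding of the root is $\mathrm{val}_\theta(t)$.
2. If $t\preceq(x,u)$, then $\mathrm{val}_\theta(t)\le u^*$.
3. The values $\mathrm{val}_\theta(t_\ell(x,u))$ increase to $u^*$.

### Comparing a Net with Its Rescalings

In the next three lemmas, $\theta$ is non-negative and $\lambda>1$. We write $\mathrm{val}$ and $\mathrm{val}'$ for the values under $\theta$ and $\theta^\lambda$. Powers of vectors are componentwise.

**Lemma 4 (Powers).** Let $\kappa=\lambda^{1/3}$. There is $\eta\in(0,1)$ such that, for all $p\in[1-\eta,1]$, terms $s,t$ and contexts $c$:

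1. $\mathrm{val}'(s)\ge\mathrm{val}(s)^p$;
2. if $\mathrm{val}'(t)\ge\mathrm{val}(s)^p/\kappa$, then $\mathrm{val}'(c[t])\ge\mathrm{val}(c[s])^p/\kappa$.

Call $\theta$ *non-degenerate* if no principal minor of any $I-A_\alpha$ vanishes.

**Lemma 5 (Range).** Let $\theta$ be non-degenerate. There is $K>1$ such that, for every term $s$ of depth at most $n$ and every register $i$:

1. $\mathrm{val}(s)_i\le K^n$ or $\mathrm{val}(s)_i=\infty$;
2. if $\mathrm{val}(s)_i>0$, then $\mathrm{val}'(s)_i\ge K^{-n}$.

Lemma 4 says that a value need only be known on a doubly exponential grid. Lemma 5 says that $O(\log n)$ points of this grid are relevant.

**Lemma 6 (Colouring).** Let $\theta$ be non-degenerate. The terms of depth at most $n$ can be coloured with $O(\log n)^W$ colours so that, whenever $s$ and $t$ have the same colour,
$$\operatorname{supp}\mathrm{val}(c[s])\subseteq\operatorname{supp}\mathrm{val}'(c[t])\quad\text{for every context }c.$$

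A *finite algebra* is a finite commutative monoid $(Q,+,0)$ with maps $f_\alpha:Q\to Q$ and an accepting subset. It evaluates terms in the obvious way. The set of trees it accepts is called *recognizable*. Recognizable sets are closed under Boolean operations.

For a set $L$ of trees, write $s\equiv_Lt$ if, for every context $c$, the terms $c[s]$ and $c[t]$ agree both on being a tree and on belonging to $L$. This is a congruence, and it identifies terms that denote the same forest. If it has finite index, its quotient is a finite algebra recognizing $L$.

**Proposition 7 (Rigidity).** Let $\theta$ be non-negative. If $L(\theta^\lambda)=L$ for infinitely many $\lambda$, then $\equiv_L$ has finite index.

## 4 Equivalence with $\mathbf B\Sigma_1^\Diamond$

The class $\Sigma_1^\Diamond$ consists of the closed $\mu$-calculus formulas built from types, negated types, $\wedge$, $\vee$, $\Diamond$, variables and $\mu$. Its Boolean closure is $\mathbf B\Sigma_1^\Diamond$. The *graded* versions also allow $\Diamond^{\ge k}$, meaning "at least $k$ successors satisfy". **When the architecture uses sums, both names refer to the graded versions.**

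For a set $L$ of trees, let ${\uparrow}L$ be the set of pointed graphs $(x,u)$ such that $t\preceq(x,u)$ for some $t\in L$.

**Lemma 8 (Upward closure).** From a finite algebra recognizing $L$ one can compute a $\Sigma_1^\Diamond$ formula defining ${\uparrow}L$. The trees in ${\uparrow}L$ form a recognizable set.

**Theorem 9 (Net-to-logic).** Suppose that $\theta^\lambda$ is monotone and computes $q$ for infinitely many $\lambda$. Then $q$ is definable in $\mathbf B\Sigma_1^\Diamond$. In particular, every query attained by monotone nets is definable in $\mathbf B\Sigma_1^\Diamond$.

Proposition 7 supplies a finite algebra for $q$. Supports grow along $\preceq$, so the answer changes at most $W$ times on any chain. This makes $q$ a nested difference of upward closures.

**Theorem 10 (Logic-to-net).** Every $\mathbf B\Sigma_1^\Diamond$ formula is computed by all parameters in a non-empty open set of some cell. These parameters are monotone, and all registers are clipped. If the formula is not graded, the nets are max nets and no entry of $A_\alpha,B_\alpha,C_\alpha$ is zero.

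**Corollary 11 (Dichotomy).** Fix an architecture, a readout, a cell, and a countable family $\mathcal F$ of queries, such as the decidable ones. For almost every monotone parameter, the query computed is in $\mathbf B\Sigma_1^\Diamond$ or outside $\mathcal F$.

### Examples

Take one ReLU register with max aggregation and $e=0$, $A=0$, $B=2$. Let the bias be $2$ at red vertices and $-1$ at black ones. On a black path, the vertex at distance $d$ from a red sink has value $2^d+1$. On a cycle that reaches a red vertex, the run diverges. So this is not a Ratchet net. Yet it computes $\mu X.(\mathrm{red}\vee\Diamond X)$, and so do all nearby parameters of its cell.

Now let a ReLU register have value $1$ at a marked sink. Let it be multiplied by $2$ at each red vertex and by $w\in(0,1)$ at each black one. An output register tests whether it exceeds $1$. A path to the marked sink with $i$ red and $j$ black vertices is accepted iff $2^iw^j>1$. Different $w$ give different queries. None is recognizable on trees, and this persists for nearby parameters of the cell. Thus both alternatives of Corollary 11 occur with positive measure.

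## 5 Compiling Real-Valued Nets

In this section the net has an output register. The compiler receives the cell of a monotone parameter $\theta$. For each $k\ge1$ it also receives rational bounds $\theta_k^-\le\theta\le\theta_k^+$ in that cell, converging to $\theta$. Round $k$ uses the grid
$$G_k=\{0,\ 2^{-k},\ 2\cdot2^{-k},\ \dots,\ 2^k,\ \infty\}$$
and proceeds as follows.

1. Build the *lower algebra* on $G_k^W$. It applies $\oplus$ and the table of $\theta_k^-$, and rounds each result down to $G_k$.
2. Build the *upper algebra* in the same way from $\theta_k^+$, rounding up.
3. If the two algebras accept the same set $L$ of trees, output the formula for ${\uparrow}L$ and stop.

**Definition 12 (Stability).** A parameter $\theta$ is *stable* if $L(\theta^{1/\lambda})=L(\theta^\lambda)$ for some $\lambda>1$.

**Theorem 13 (Compiler).** For monotone nets with an output register, each round is effective, and the following hold.

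1. If the compiler halts, its output is a $\Sigma_1^\Diamond$ formula equivalent to the net on all pointed graphs.
2. It halts whenever $\theta$ is stable and no bias is zero.
3. Fix a cell with no zero bias and a countable family $\mathcal F$ of queries. The compiler halts on almost every monotone parameter whose query lies in $\mathcal F$.

The user need not know that the net is stable, since agreement of the two algebras certifies the formula. For bounded registers, the same rounding gives a finite test for size generalization.

**Corollary 14 (Small graphs suffice).** Let $\theta$ be a monotone max net with clipped registers, an output register and zero initial embeddings. Let $\lambda>1$, and let $D$ be a positive integer such that every bias changes by at least $1/D$ from $\theta^{1/\lambda}$ to $\theta$ and from $\theta$ to $\theta^\lambda$. Let $\gamma\in\Sigma_1^\Diamond$ have $n$ subformula occurrences. If $\theta^{1/\lambda}$ and $\theta^\lambda$ agree with $\gamma$ on all acyclic graphs with at most $2^n(D+1)^W$ vertices, then $\theta$ computes $\gamma$ on all graphs.

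## 6 Nets with Negative Weights

A query $q$ is *limit-computable* if $q(x,u)=\lim_\ell g(x,u,\ell)$ for some total computable Boolean function $g$.

**Theorem 15 (Negative weights).** For a query $q$, the following are equivalent.

1. $q$ is bisimulation-invariant and limit-computable.
2. $q$ is attained by converging max nets with finite vocabulary.
3. For some clipped max architecture with an output register, all parameters in a non-empty open set of some cell are converging, have at most two limit embeddings, and compute $q$.

In the construction each vertex runs a counter machine forever, on values that tend to zero. All its counters circulate through the same weights, so perturbations cancel in their ratios. Only three registers operate at unit scale, and they move when the machine revises its answer.

A converging net is *regular* (Bonet 2026) if, at every vertex, iterating the update from $e_\alpha$ with the successors frozen at their limits also yields $u^*$.

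**Corollary 16 (Regular nets).** Every formula of the modal $\mu$-calculus is computed on all finite directed graphs by converging, regular, clipped max nets with finite vocabulary. Their parameters include a non-empty open set of some cell.

Bonet proves that a converging regular net with finite vocabulary cannot compute $\nu Y.\Diamond Y$ or $\mathrm{EF\,EG}\,p$ if it is also *admissible*, meaning that iterating its table from the embeddings of sinks reproduces its limits. Corollary 16 shows that admissibility cannot be dropped. Under the asymptotic convergence allowed there, arbitrary alternation needs neither a halting signal nor an infinite vocabulary.

## 7 Related Work

**Ratchet nets.** The model, the tables and the fragment $\mathbf B\Sigma_1^\Diamond$ come from Bonet (2026). Theorem 10 is that paper's logic-to-net construction with margins added, and Lemma 8 resembles its translation of tables into equations. Finiteness is a hypothesis there. Here it is a conclusion, and it concerns the query rather than the embeddings.

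**Monotone GNNs and rules.** Tena Cucala et al. (2022, 2023) translate monotone max and max-sum GNNs into Datalog. Wałęga and Cuenca Grau (2026) characterize monotone GNNs through preservation theorems. These nets have bounded depth, and no exceptional weights need to be excluded. The second example of Section 4 shows that recurrence is different.

**Recurrent GNNs.** Pflueger et al. (2024), Ahvonen et al. (2024), Bollen et al. (2025) and Rosenbluth and Grohe (2026) study what suitably chosen recurrent nets compute under various acceptance conditions. Kuusisto and Lutz (2026) survey the area. As reported by Bonet, Bollen et al. (2026) express the graded $\mu$-calculus with converging sum nets on undirected graphs. Their nets stabilize exactly and have infinite vocabulary. Corollary 16 gives the ungraded calculus on directed graphs with finite vocabulary, but with asymptotic convergence.

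**Robust computation.** Isolated cut points (Rabin 1963) and noise in a bounded state space (Casey 1996; Maass and Orponen 1998) force regular languages. Robustness to state perturbations can also make reachability decidable (Asarin and Bouajjani 2001). Our states are exact and possibly unbounded, and the perturbation is fixed for the whole run. Theorem 15 shows that such perturbations alone do not force regular languages.

**Techniques.** The growth argument in Proposition 7 is classical for word automata; see Karp (1967). The use of upward- and downward-closed invariants in Theorem 13 follows the theory of well-structured transition systems; compare Czerwiński et al. (2018). Simulating machines by recurrent nets is due to Siegelmann and Sontag (1995). Guessing a graph from a finite view follows Boldi and Vigna (2002). The upper bound in Theorem 15 adapts the majority argument of de Leeuw et al. (1956).

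## 8 Conclusions

For monotone recurrent nets with a Boolean readout of the positive registers, $\mathbf B\Sigma_1^\Diamond$ and its graded version describe exactly the queries computed on weight sets of positive measure. With one output register and non-zero biases, the formula can be extracted and certified for almost every such net whose query has a finite description at all.

Three limitations remain. First, we do not prove that almost every monotone net has a formula, and this is false. Second, the compiler comes with no running-time bound. Third, the constructions with negative weights rely on exact arithmetic and on zero entries remaining zero. We do not determine what converging nets attain when signs are arbitrary and every entry is perturbed.

## Appendix A: Proofs for Trees and Their Embeddings

**Proof of Lemma 3.** The first step of the run is non-decreasing by the condition on $e_\alpha$. The later steps are non-decreasing because $\mathrm{Net}$ and $\oplus$ preserve order. The same condition gives $\rho(e_\alpha)=e_\alpha$.

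*Claim 1.* Use induction on the height. The aggregate of the root's children increases to the value $m$ of their forest. By induction on time, the root's run stays below $F_\alpha(m)$. Its limit $z$ satisfies $z\ge e_\alpha$ and $z=\mathrm{Net}(\alpha,z,m)$, so $z=F_\alpha(m)$.

*Claim 2.* By induction on time, the embedding of each vertex of $t$ is at most that of its image. For sums this uses injectivity on children.

*Claim 3.* The root of $t_\ell=t_\ell(x,u)$ has embedding $u^{(\ell)}$ at time $\ell$. Also $t_\ell\preceq t_{\ell+1}\preceq(x,u)$. Hence $u^{(\ell)}\le\mathrm{val}_\theta(t_\ell)\le\mathrm{val}_\theta(t_{\ell+1})\le u^*$. ∎

**Proof of Lemma 4.** Choose $\eta$ so that $2^\eta\le\kappa$, and so that $a/\kappa\le a^p\le\kappa a$ for all $p\in[1-\eta,1]$ and every absolute value $a$ of an entry of $\theta$. Primes refer to $\theta^\lambda$. We show
$$m'\ge m^p/\kappa\quad\Longrightarrow\quad F'_\alpha(m')\ge F_\alpha(m)^p.\tag{2}$$

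Suppose that $m'\ge m^p/\kappa$ and $z'\ge z^p$. Write the pre-activation of a register at $(z,m)$ as $P-b$. Here $P=\sum_ja_jy_j$ collects the terms with positive coefficients, and a positive bias counts as a term with $y_j=1$. The number $b$ is the absolute value of the bias if the bias is negative, and $0$ otherwise.

The primed pre-activation at $(z',m')$ is $\lambda\sum_ja_jy'_j-b/\lambda$, where $y'_j\ge y_j^p/\kappa$. Subadditivity of $y\mapsto y^p$ gives
$$P^p\le\sum_ja_j^py_j^p\le\kappa^2\sum_ja_jy_j'.$$
If $P>b$, concavity gives $(P-b)^p+b^p\le2^{1-p}P^p\le\kappa P^p$. Therefore
$$(P-b)^p\le\kappa^3\sum_ja_jy'_j-b/\kappa\le\lambda\sum_ja_jy'_j-b/\lambda.$$
This includes the case $P=\infty$. If $P\le b$, the unprimed register is zero.

Both activations satisfy $\rho(y^p)=\rho(y)^p$ for $y\ge0$. Hence $\mathrm{Net}'(\alpha,z',m')\ge\mathrm{Net}(\alpha,z,m)^p$, and also $\rho(\lambda e_\alpha)\ge\rho(e_\alpha)^p$. Induction along (1) and passage to the limit prove (2).

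Both aggregators satisfy $(y\oplus z)^p\le y^p\oplus z^p$ and commute with positive scalars. Claim 1 now follows by induction on $s$. Claim 2 follows by induction on $c$, using Claim 1 for the subterms that do not contain the hole. ∎

**Proof of Lemma 5.** It suffices to show that each operation worsens the bounds by a constant factor. This is clear for $+$. So let $z=F_\alpha(m)$.

*Claim 1.* Suppose the finite coordinates of $m$ are at most $M$, where $M\ge1$. Let $J$ be the set of ReLU registers $i$ with $(e_\alpha)_i<z_i<\infty$. The finite coordinates of $z$ outside $J$ are at most $\max(1,\|e_\alpha\|_\infty)$.

For $i\in J$, the value $z_i$ equals its pre-activation. So every input to $i$ with a non-zero coefficient is finite. It follows that the vector $(I-A_\alpha)_{JJ}\,z_J$ has norm $O(M)$. The matrix is invertible and comes from a finite list, so $z_J=O(M)$.

*Claim 2.* Suppose $m'\ge m$, and $m'_j\ge\delta$ for all $j\in\operatorname{supp}m$, where $0<\delta\le1$. Put $z'=F'_\alpha(m')$, so $z'\ge z$. Choose $a\in(0,1]$ below every positive entry of $\theta$, and below the increase of every non-zero bias under rescaling.

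List the registers of $\operatorname{supp}z$ in the order in which they become positive in (1). We claim that the $r$-th register $i$ has $z'_i\ge a^r\delta$. If $(e_\alpha)_i>0$, then $z'_i\ge a$. Otherwise the pre-activation of $i$ is positive at some $(z_k,m)$, with $z_k$ supported on earlier registers. There are two cases.

- If the bias of $i$ is non-zero, the primed pre-activation at $(z',m')$ is at least $a$.
- If the bias is zero, some term is positive and none is negative. By induction, the primed version of that term is at least $a\cdot a^{r-1}\delta$.

So $z'_i\ge a^W\delta$ on $\operatorname{supp}z$. ∎

**Proof of Lemma 6.** Put $p=1-\eta/2$ and
$$\Gamma=\{1\}\cup\{\kappa^{\pm(1+\eta/2)^j}:j\ge0\}.$$
Let $s$ have depth at most $n$. Fix a register, and let $y$ and $y'$ be its values in $\mathrm{val}(s)$ and $\mathrm{val}'(s)$. Consider the interval $H=[y^p/\kappa,\ y']$.

Suppose $0<y<\infty$, and put $\omega=p\log y$. Lemma 4(1), with exponents $1$ and $1-\eta$, gives $y'\ge\max(y,y^{1-\eta})$. Hence $\log H$ contains
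$$\big[\,\omega-\log\kappa,\ \ \omega+\tfrac\eta2|\omega|\,\big].$$
If $|\omega|\le\log\kappa$, this interval contains $0$ or $-\log\kappa$. If $\omega>\log\kappa$, it contains $[\omega,(1+\eta/2)\omega]$. If $\omega<-\log\kappa$, it contains $[\omega,\omega/(1+\eta/2)]$. In every case $H$ meets $\Gamma$.

By Lemma 5, $H$ also meets $[K^{-n},K^n]$. So it lies inside that range or contains one of its endpoints. Therefore $H$ meets
$$\Gamma_n=\big(\Gamma\cap[K^{-n},K^n]\big)\cup\{0,K^{-n},K^n,\infty\}.$$
This conclusion also holds for $y=0$ and $y=\infty$. The set $\Gamma_n$ has $O(\log n)$ elements.

Colour $s$ by a vector $g\in\Gamma_n^W$ with $\mathrm{val}(s)^p/\kappa\le g\le\mathrm{val}'(s)$. If $t$ has the same colour, then $\mathrm{val}'(t)\ge g\ge\mathrm{val}(s)^p/\kappa$. Lemma 4(2) gives the inclusion of supports. ∎

**Proof of Proposition 7.** Each principal minor of $I-\lambda A_\alpha$ is a polynomial in $\lambda$ with constant term $1$. So we can choose $\lambda_0<\dots<\lambda_{W+1}$ such that every $\theta_j=\theta^{\lambda_j}$ is non-degenerate and has $L(\theta_j)=L$.

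Apply Lemma 6 to each pair $(\theta_j,\theta_{j+1})$. Colour a term of depth at most $n$ by its $W+1$ colours, together with whether it has zero, one or more components. This uses $O(\log n)^{W(W+1)}$ colours.

Let $s$ and $t$ have the same colour, and let $c$ be a context. Then $c[s]$ is a tree iff $c[t]$ is. Suppose both are. Put $r_j=c[s]$ for even $j$ and $r_j=c[t]$ for odd $j$, and let $S_j=\operatorname{supp}\mathrm{val}_{\theta_j}(r_j)$. By Lemma 6,
$$S_0\subseteq S_1\subseteq\dots\subseteq S_{W+1}.$$
There are only $W$ registers, so $S_j=S_{j+1}$ for some $j$. Applying $h$ shows that $c[s]\in L$ iff $c[t]\in L$. Thus $s\equiv_Lt$.

Let $N_n$ be the number of classes that contain a term of depth at most $n$. We have shown $N_n=o(n)$, so $N_{n+1}=N_n$ for some $n$. Every term of depth $n+1$ is then equivalent to one of depth at most $n$. Since $\equiv_L$ is a congruence, structural induction extends this to all terms. ∎

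## Appendix B: Proofs for Equivalence with $\mathbf B\Sigma_1^\Diamond$

We use Bekič's principle: each component of the least solution of a finite positive equation system is defined by a closed formula, obtained effectively by nesting $\mu$ (Arnold and Niwiński 2001).

**Proof of Lemma 8.** Take a variable $X_\tau$ for each $\tau\in Q$, with the equation
$$X_\tau=\bigvee\big\{\alpha\wedge\Diamond(\tau_1,\dots,\tau_k)\ :\ k<|Q|,\ f_\alpha(\tau_1+\dots+\tau_k)=\tau\big\}.$$
Here $\Diamond(\tau_1,\dots,\tau_k)$ says that there are successors $v_i\in X_{\tau_i}$, pairwise distinct if the architecture uses sums. Without distinctness this is $\bigwedge_i\Diamond X_{\tau_i}$. With distinctness it is, by Hall's marriage theorem,
$$\bigwedge_{\emptyset\ne J\subseteq\{1,\dots,k\}}\Diamond^{\ge|J|}\bigvee_{i\in J}X_{\tau_i}.$$

Let $Y_\tau$ be the set of $u$ such that $t\preceq(x,u)$ for some tree $t$ of value $\tau$. These sets are closed under the right-hand sides, so they contain the least solution.

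The reverse inclusion follows by induction on the height of $t$. If the root has at least $|Q|$ children, two partial sums of their values coincide, counting the empty sum. The children in between can be deleted without changing the value. So we may assume that the root has fewer than $|Q|$ children, and then the equation applies.

Hence ${\uparrow}L$ is the union of the components $X_\tau$ with $\tau$ accepting, and Bekič's principle gives the formula.

On a tree, the set of variables true at the root is determined by two things: the root's type and, for each set $Z$ of variables, the number of children satisfying exactly $Z$, capped at $|Q|$. These capped counts form a finite algebra. ∎

**Proof of Theorem 9.** By Lemma 3(1) and Proposition 7, the trees satisfying $q$ form a recognizable set. Define
$$U_0={\uparrow}\{t:q(t)=1\},\qquad U_{j+1}={\uparrow}\{t\in U_j:q(t)=j\bmod2\},$$
where $t$ ranges over trees. By Lemma 8 and induction, each $U_j$ is definable in $\Sigma_1^\Diamond$.

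We have $(x,u)\in U_j$ iff there is a chain of trees $s_0\preceq\dots\preceq s_j\preceq(x,u)$ on which $q$ takes the values $1,0,1,\dots$. Along such a chain, the supports under any one of the given parameters increase strictly. So $U_{W+1}$ is empty.

Fix $(x,u)$ and a longest such chain, possibly empty. For large $\ell$, the tree $t_\ell(x,u)$ lies above the chain, and by Lemma 3(3) its answer is $q(x,u)$. It cannot extend the chain. So $q(x,u)$ is the last value on the chain, or $0$ if the chain is empty. Therefore
$$q=\bigvee_{j\le W,\ j\text{ even}}(U_j\wedge\neg U_{j+1}).$$

For the last statement, note that the monotone parameters computing $q$ form a Borel set, since there are countably many pointed graphs. Use the coordinate $\log a$ for a positive entry $a$, and $-\log|a|$ for a negative one. This change of coordinates preserves null sets, and it turns rescaling into translation along $(1,\dots,1)$. By Fubini's theorem, a set of positive measure meets some line in that direction in infinitely many points. ∎

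**Proof of Theorem 10.** Let the formula be a Boolean combination of closed $\Sigma_1^\Diamond$ formulas with distinct bound variables. Use one clipped register, initially zero, for each subformula occurrence in them. A literal gets bias $2$ or $-2$ according to the type. Every other register computes $\mathrm{clip}(4y-4k+2)$, where:

- for $\wedge$ and $\vee$, $y$ is the sum of the two arguments, and $k$ is $2$ and $1$ respectively;
- for $\Diamond^{\ge k}\psi$, including $\Diamond=\Diamond^{\ge1}$, $y$ is the aggregate of the register of $\psi$;
- for $\mu X.\psi$, $y$ is the register of $\psi$, and $k=1$;
- for $X$, $y$ is the register of its binder, and $k=1$.

The run is Boolean. It is the iteration from below of the equation system of the subformulas, so it converges to their denotations. The readout performs the Boolean combination.

Every pre-activation is at least $2$ or at most $-2$. In a max net all inputs lie in $[0,1]$. Changing each entry of $A_\alpha,B_\alpha,C_\alpha$ by less than $1/(2W+1)$ therefore leaves the run unchanged. In particular, the zero entries of $A_\alpha$ and $B_\alpha$ can be made positive.

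With sums, keep the zero entries at zero. A small change of the other entries preserves the outputs at $y=k-1$ and $y=k$, and hence at all integers $y\ge0$. ∎

**Proof of Corollary 11.** By Theorem 9, each query in $\mathcal F$ outside $\mathbf B\Sigma_1^\Diamond$ is computed on a null set of monotone parameters. A countable union of null sets is null. ∎

## Appendix C: Proofs for Compiling Real-Valued Nets

**Lemma C1 (Rounding).** Let $\theta$ be non-negative and $\lambda>1$. Let $\delta$ be the reciprocal of a positive integer. Suppose rescaling by $\lambda$ raises every bias, and every positive entry of the initial embeddings, by at least $\delta$. Let $v$ evaluate terms like $\mathrm{val}_\theta$, but round each table value up to $\delta\mathbb N\cup\{\infty\}$. Then $\mathrm{val}_\theta\le v\le\mathrm{val}_{\theta^\lambda}$.

*Proof.* Let $z\le z'$ be the two table values at the same $(\alpha,m)$. A positive $z_i$ equals $\rho(y)$, where $y>0$ is the initial value or the pre-activation of $i$. Then $z'_i\ge\rho(y+\delta)$. This is at least $z_i$ rounded up, because $1$ is a multiple of $\delta$. The claim follows by induction on terms. ∎

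**Proof of Theorem 13.** Rounded addition is associative in both algebras, so they are finite algebras. After a case distinction on the infinite coordinates, $F_\alpha(m)$ is first-order definable over the ordered field of reals. Its roundings are therefore computable by Tarski's decision procedure. Agreement of the algebras is decided by computing the values of trees in their product.

*Claim 1.* The value $\mathrm{val}_\theta(t)$ lies between the lower and the upper value of $t$. So agreement implies $L=L(\theta)$. By Lemma 3, the output register of $u^*$ is positive iff $(x,u)\in{\uparrow}L(\theta)$.

*Claim 2.* Let $\lambda$ witness stability. All rescalings between $\theta^{1/\lambda}$ and $\theta^\lambda$ accept the same set $L$. By Proposition 7, $\equiv_L$ has finitely many classes $\tau$.

Choose a small $\delta$ that is a power of $1/2$. Apply Lemma C1 to the pairs $(\theta^{1/\lambda},\theta)$ and $(\theta^{\sqrt\lambda},\theta^\lambda)$. This gives evaluations $v^-$ and $v^+$ with values in $(\delta\mathbb N\cup\{\infty\})^W$, and both accept exactly $L$. By Dickson's lemma, every subset of this space has finitely many minimal elements, and each of its members dominates one of them.

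*The lower algebra eventually accepts all of $L$.* Let $V_\tau=\{v^-(s):s\in\tau\}$. Take $k$ so large that $\theta_k^-\ge\theta^{1/\lambda}$ and that $G_k^W$ contains the minimal elements of every $V_\tau$.

We claim that the lower value of each $s\in\tau$ dominates an element of $V_\tau$. This is clear for $s=0$. Otherwise, by induction, the lower values of the arguments of $s$ dominate the $v^-$-values of equivalent terms.

Let $s'\in\tau$ be the term built from these equivalent terms. We would like the unrounded lower result to dominate $v^-(s')$. For $+$ this is immediate. For tables, take $\delta$ small enough that Lemma C1 also applies to $(\theta^{1/\lambda},\theta^{1/\sqrt\lambda})$, and take $k$ large enough that $\theta_k^-\ge\theta^{1/\sqrt\lambda}$. The proof of that lemma then shows that the table of $\theta_k^-$ dominates the rounded table used by $v^-$.

So the unrounded result dominates a minimal element of $V_\tau$. That element is a grid point, so rounding down preserves the inequality. This proves the claim. If $s\in L$, every element of $V_\tau$ has positive output, so the lower algebra accepts $s$.

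*The upper algebra eventually rejects all other trees.* Let $D_\tau$ consist of the $z\in(\delta\mathbb N\cup\{\infty\})^W$ such that every vector in $(\delta\mathbb N)^W$ below $z$ is also below $v^+(s)$ for some $s\in\tau$. These sets have two properties.

- The operations of $v^+$ map elements of the sets $D_\tau$ into the set of the resulting class. Indeed, an element of $D_\tau$ is an increasing limit of finite vectors, each below the value of a term in $\tau$. The operations, including rounding up, preserve order and commute with increasing limits.
- For some $K$, raising coordinates that exceed $K$ to $\infty$ preserves membership in every $D_\tau$. Indeed, $z\in D_\tau$ iff $z$ dominates none of the finitely many minimal finite vectors outside $D_\tau$. Let $K$ bound their coordinates.

Take $k$ so large that $2^{-k}\le\delta$, $2^k\ge K$ and $\theta_k^+\le\theta^{\sqrt\lambda}$. By induction on terms, the two properties show that the upper value of each $s\in\tau$ is below an element of $D_\tau$. If $s$ is a tree outside $L$, the output register vanishes on $v^+(\tau)$, and hence on $D_\tau$. So the upper algebra rejects $s$.

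For large $k$, both algebras therefore accept exactly $L$.

*Claim 3.* Fix $q\in\mathcal F$. If a parameter lies strictly between two of its rescalings that compute $q$, it is stable. So each line of rescalings contains at most two unstable parameters computing $q$. Stability is a Borel condition, since rational $\lambda$ suffice. By Fubini's theorem, the unstable parameters computing $q$ form a null set. Take the union over $\mathcal F$ and apply Claim 2. ∎

**Proof of Corollary 14.** Lemma C1 with $\delta=1/D$ gives evaluations $v^-$ and $v^+$ such that
$$\mathrm{val}_{\theta^{1/\lambda}}\le v^-\le\mathrm{val}_\theta\le v^+\le\mathrm{val}_{\theta^\lambda}.$$
Each takes at most $(D+1)^W$ values, and each agrees with $\gamma$ on the unfoldings of the test graphs.

Form the product of either one with the Boolean table for $\gamma$ from Theorem 10. Generate the values of trees in this product one at a time. Each new value needs only one new vertex, whose successors are earlier vertices, because max is idempotent. So every value occurs in an acyclic graph with at most $2^n(D+1)^W$ vertices.

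Hence $v^-$ and $v^+$ agree with $\gamma$ on all trees, and so does $\theta$. Lemma 3(3), applied to $\theta$ and to the net for $\gamma$, extends this to all graphs. ∎

## Appendix D: Proofs for Nets with Negative Weights

**Proof of Theorem 15.** The implication $(3)\Rightarrow(2)$ is immediate.

**$(2)\Rightarrow(1)$.** Max nets are bisimulation-invariant. A finite vocabulary has no arbitrarily small positive coordinates. So for some rational $\delta>0$, a set $P$ of positive measure consists of converging parameters that compute $q$ and have no limit coordinate in $(0,2\delta)$. By Lebesgue's density theorem, $P$ fills more than $0.9$ of some rational box in the cell.

Let $p_\ell(x,u)$ be the fraction of this box on which $h(\{i:u_i^{(\ell)}>\delta\})=1$. This is the relative volume of an effectively given bounded semialgebraic set, so it can be approximated within $0.1$. By Fatou's lemma, $\liminf_\ell p_\ell\ge0.9$ if $q(x,u)=1$, and $\limsup_\ell p_\ell\le0.1$ otherwise. Comparing the approximation with $1/2$ computes $q$ in the limit.

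**$(1)\Rightarrow(3)$.** Let $g$ witness that $q$ is limit-computable.

**Step 1: a protocol.** Every vertex runs the same counter machine, in lockstep, with an initial state that depends on its type. The machine has $k\ge1$ counters, initially zero. Its instructions are increment, decrement of a positive counter, zero test, idle, and the following three.

- *Beep* sends a signal to the predecessors.
- *Poll* reports whether some successor has beeped since the previous poll.
- *Advance* adds $1$ modulo $3$ to a *dial*, which is initially $0$.

Steps are numbered $n=1,2,\dots$. We require that all vertices poll at the same steps. We also require that, after a beep or advance at step $n$, no later poll or advance occurs before step $10n$.

The level-$0$ type of a vertex is its atomic type. Its level-$(\ell+1)$ type consists of its level-$\ell$ type and the set of level-$\ell$ types of its successors. Each level has finitely many types. By the Hennessy–Milner theorem, finite pointed graphs are bisimilar iff their types agree at all levels.

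In phase $\ell$, the vertices go through all level-$\ell$ types in a fixed order. For each one, the vertices of that type beep, and then all vertices poll. Each vertex thereby learns its level-$(\ell+1)$ type.

The vertex then searches the first $\ell$ pointed graphs of a fixed enumeration for the first one, $(x',u')$, with that type. It advances its dial until the dial shows $g(x',u',\ell)$, or $0$ if no graph is found. For large $\ell$, the graph found is always the first one bisimilar to $(x,u)$. So the dial eventually rests at $q(x,u)$.

The timing requirements are met by padding. Before each computation on private data, all vertices compute its maximal duration over the finitely many possible data, using separate counters. They then pad the computation to that duration. They also count steps, and idle as required.

**Step 2: the net.** Put $M=10(k+1)$, $K=100M$ and $\sigma_0=1/(20M)$. All biases are zero. The table lists the pre-activations. Each subscripted $\mathsf g$ is a gate of the control circuit, $S$ abbreviates $r_0+r_0'+r_1+\dots+r_k$, and $\hat o$ is the maximum of $o$ over the successors.

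| Part | Register | Pre-activation |
|---|---|---|
| ring | $r_0$ | $r_k/2-K\mathsf g_{\rm slow}$ |
| | $r_0'$ | $r_k/8-K\mathsf g_{\rm fast}$ |
| | $r_1$ | $(r_0+r_0')/2$ |
| | $r_{j+1}$, $1\le j<k$ | $r_j/2$ |
| gate | $\mathsf g$ | $S/2-K\cdot(\text{sum of its inputs})$ |
| zero test | $d_i$ | $2r_i-r_0-K\mathsf g_{\rm no\,test}$ |
| sender | $b$ | $b/16$ |
| | $o$ | $b/16-K\mathsf g_{\rm silent}$ |
| receiver | $y$ | $y-w+\hat o/2-K\mathsf g_{\rm clear}$ |
| | $w$ | $y-w+\hat o/2-S/2-K\mathsf g_{\rm clear}$ |
| dial | $c_j$, $j\in\mathbb Z_3$ | $2c_j-4c_{j+1}+\mathsf g_j$ |

Initially, $r_0,\dots,r_k$ and the gates that are on have value $\sigma_0$. Also $b=\sigma_0/2$ and $c_0=1$. All other registers are zero.

The gates will act as NOR gates with unit delay. We wire them into a synchronous circuit for the finite control, spending $T$ time steps on each instruction. Here $T$ is a sufficiently large multiple of $k+1$. A cyclic shift register of complementary pairs supplies a pulse for each time modulo $T$, so the named gates can be switched at prescribed moments. Exactly one of $\mathsf g_{\rm slow}$ and $\mathsf g_{\rm fast}$ is on at any time.

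Now multiply each non-zero entry of each type by its own factor in $(1-\varepsilon,1+\varepsilon)$. We show that, for small $\varepsilon$, every such net runs the protocol. Steps 3 to 6 form one induction on time $t$. It maintains that all registers outside the dial are at most $10M\sigma(t)$, with $\sigma(t)$ defined next. These registers thus stay below $1$, and clip acts on them as ReLU.

**Step 3: counters.** The ring carries $k+1$ values: a *reference*, starting in $r_0$, and counter $i$, starting in $r_i$. Let $\sigma(t)$ be the value of the reference. Then
$$\sigma(t)/9\le\sigma(t+1)\le0.51\,\sigma(t).\tag{3}$$
A passage through $r_0'$ instead of $r_0$ is *slow*. Let $n_i$ be the number of slow passages of counter $i$ minus that of the reference.

Instructions are executed during a revolution that starts with the reference in $r_0$. To increment counter $i$, make only that value slow. To decrement it, make all the other values slow. The reference reaches the fork last, so $n_i\ge0$ at all times.

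A complete tour multiplies a value by some $G$, or by $Ga$ if it is slow. The numbers $G$ and $a=1/4+O(\varepsilon)$ are the same for all values at the vertex. The numbers of complete tours of two values differ by at most one, and incomplete tours involve $O(k)$ weights. Hence, uniformly in time, counter $i$ has value
$$\sigma(t)\,a^{n_i}\,(1+O(k\varepsilon)).$$
In particular, $\sigma\le S\le1.1(k+1)\sigma$.

**Step 4: gates and tests.** Call a register *off* if it is $0$, and *on* if it lies in $[\sigma/2,M\sigma]$. An inhibitory input of at least $\sigma/2$ with weight about $-K$ outweighs all excitatory inputs, and gives exactly $0$. A gate whose inputs are all $0$ is on at the next time step, by (3). So the gates compute NOR, and the fork routes each value along exactly one branch.

The test $d_i$ is enabled only when the reference is in $r_0$. If $n_i=0$, its pre-activation is about $\sigma$, and it turns on. If $n_i\ge1$, its pre-activation is negative.

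**Step 5: beeps.** By (3), for any two vertices $u$ and $v$, a non-zero value $o_v(t)$ lies between $10^{-t-1}\sigma_u(t)$ and $\sigma_u(t)$.

Put $\Delta=y-w$. While $\mathsf g_{\rm clear}$ is off,
$$y(t+1)=\mathrm{ReLU}(\Delta+\hat o/2+\xi),\qquad w(t+1)=\mathrm{ReLU}(\Delta+\hat o/2-S/2+\xi'),$$
where the right-hand sides are taken at time $t$. The errors satisfy $|\xi|\le\varepsilon(y+w+\hat o)$ and $|\xi|,|\xi'|\le\sigma(t)/100$.

It follows that $\Delta(t+1)\le S(t)\le M\sigma(t+1)$. Using the same bound at time $t$, both $y(t+1)$ and $w(t+1)$ are at most $(M+1)\sigma(t)\le10M\sigma(t+1)$. We also have
$$\Delta(t+1)\ge\min\big(0.9\,\sigma(t+1),\ \ 0.9\,\Delta(t)+0.4\,\hat o(t)\big),\tag{4}$$
as three cases show.

- If $w(t+1)>0$, then $\Delta(t+1)\ge S(t)/2-\sigma(t)/50\ge0.9\,\sigma(t+1)$.
- If $w(t+1)=0<w(t)$, then $\Delta(t)\ge0.9\,\sigma(t)$ by the first case. So $\Delta(t+1)\ge0.89\,\sigma(t)\ge0.9\,\sigma(t+1)$.
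- If $w(t+1)=w(t)=0$, then $|\xi|\le\varepsilon(\Delta+\hat o)$, which gives the second bound in (4).

After a beep at time $t\le nT$, the ratio $\Delta/\sigma$ is at least $10^{-t-2}$. By (3) and (4), it grows by a factor of at least $1.7$ per time step until it reaches $0.9$, and it then stays at least $0.9$. So $y\ge\sigma/2$ from time $6t+11$ on, which is before step $10n$ begins. If there has been no beep, $y=w=0$.

A poll reads a gate whose inputs are $y$ and a disabling gate, and then turns on $\mathsf g_{\rm clear}$ for one time step. Outside polls the disabling gate is on, so intermediate values of $y$ have no effect.

**Step 6: the dial.** After one time step, $c_0=1$ exactly. Suppose $c_j=1$ and the other two dial registers are $0$. This state persists while the gates $\mathsf g_0,\mathsf g_1,\mathsf g_2$ are off.

To advance at time $t\le nT$, turn on $\mathsf g_{j+1}$ for one time step. Then $c_{j+1}\ge\sigma_09^{-t}/3$. The register $c_{j+2}$ stays $0$, so $c_{j+1}$ grows by a factor of at least $1.9$ per time step until it equals $1$. One step later, $c_j=0$. This takes $4t+O(\log M)$ time steps, so for large $T$ it ends before step $10n$.

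All other registers tend to zero by (3), and the dial moves finitely often. So the net converges. Its limit has a single non-zero register, $c_0$ or $c_1$, with value $1$. With $c_1$ as output register, it computes $q$. ∎

**Proof of Corollary 16.** Every $\mu$-calculus formula is equivalent to a guarded one (Kozen 1983). Let $\mathrm{Cl}$ be the finite closure of such a formula under immediate subformulas and unfolding of fixed points. By guardedness, each member of $\mathrm{Cl}$ is equivalent to a Boolean combination of types and formulas $\Diamond\chi$ and $\Box\chi$ with $\chi\in\mathrm{Cl}$. Each member is decidable and bisimulation-invariant.

Use the preceding construction with one dial for each member of $\mathrm{Cl}$. Add an opening round in which all vertices beep and then poll. A vertex that hears a beep proceeds as before.

A vertex that hears nothing reads the aggregated dial registers of its successors. It does so through gates like the poll gate, which are disabled at all other times. It treats $\Diamond\chi$ as true iff the aggregate of $c_1$ for $\chi$ is $1$. It treats $\Box\chi$ as true iff the aggregate of $c_0$ for $\chi$ is $0$. It sets its dials according to the Boolean combinations and never moves them again, but it continues to beep and poll.

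In a run on a graph, only sinks hear nothing. Their aggregates are zero, so their dials are correct. Thus the limit $u^*$ records on the dials which members of $\mathrm{Cl}$ hold at $u$, and is zero elsewhere. The vocabulary is therefore finite.

Now freeze the successors of $u$ at their limits. Then $\hat o=0$, so the vertex hears nothing. The aggregated dial registers are exactly $0$ or $1$, and they give the true values of all $\Diamond\chi$ and $\Box\chi$ at $u$. The frozen run therefore converges to $u^*$, and the net is regular. ∎
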